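# Absorbing Tests for Bellman Solvability and Stationary Optimality in Multichain Robust Average-Reward MDPs and Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector gain-bias system of a multichain robust average-reward Markov decision process may have no solution, and under coupled ambiguity the controller may have no optimal policy. We prove that such failures can always be traced to a single state. A *test* of a state is an absorbing model in which each outcome of that state either returns to it or ends the decision process. If all tests have a finite Bellman solution, so does the full model. The same principle holds for the existence of an optimal policy, and of a stationary optimal policy with bounded loss. It covers $(s,a)$-rectangular ambiguity, $s$-rectangular ambiguity, and zero-sum stochastic games with compact action sets, without communication or definability assumptions. For $(s,a)$-rectangular models we deduce a necessary and sufficient geometric condition for a row set to give solvability in every model. Balls in $\chi^2$ divergence violate it at finitely many radii, whereas KL balls violate it on a whole interval. Apart from finitely many radii, KL models are nevertheless solvable for almost every reward. The geometric condition also gives an $O(1/N)$ rate for undiscounted planning.

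## 1 Introduction

Robust Markov decision processes (MDPs) evaluate a controller against the worst transition law in an ambiguity set [1, 2]. Under the average-reward criterion, the usual certificate of optimality is a gain and a bias that solve a Bellman equation. Most existence results impose recurrence or communication conditions that make the gain constant [3, 4, 5].

Without such conditions the gain depends on the initial state, and the certificate may not exist. For compact $(s,a)$-rectangular sets, Grand-Clément, Petrik and Vieille [6] established the value and a stationary optimal controller. They also showed that optimal controllers need not exist for $s$-rectangular sets.

Wang and Atia [7] formulated a vector gain-bias system for the $(s,a)$-rectangular case and gave a planner that converges when the system is solvable. Their exact solvability criterion involves the unknown gain and the biases of all worst-case replies. Their row-by-row sufficient conditions require a polytope or a gap between zero and the positive transition probabilities.

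Stochastic games present a similar picture. Stationary optimal strategies can fail to exist [8], and their existence has been proved for one structured class at a time [9–13]. In both fields the underlying question is the same: *which one-step decision structures guarantee a Bellman certificate, or an optimal stationary policy, however the states are connected?* We answer it with the following results.

**A local-to-global principle.** Bellman solvability, stationary optimality with bounded loss, and the existence of an optimal policy each pass from absorbing models to arbitrary finite-state models. The two strategic statements hold for each player separately. In particular, a family of finite transition tables always gives a player a stationary optimal strategy if and only if it does so in absorbing games (Section 3).

**The exact geometry of solvability.** For $(s,a)$-rectangular ambiguity, the tests reduce to two conditions on how each row set meets the faces of the simplex. We determine exactly which radii satisfy them for all strictly convex differentiable $\varphi$-divergences. One of the two conditions already gives solvability for almost every reward. We also obtain a support criterion for $s$-rectangular sets (Section 4).

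**Planning at rate $1/N$.** Under these conditions, the anchored planner of [7] has gain and displacement errors $O(1/N)$, including for curved and coupled sets (Section 5).

*Roadmap.* Section 2 defines the models and the three properties. Sections 3–5 state the results. Related work and complete proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

Vector inequalities are coordinatewise, and $\|\cdot\|$ is the supremum norm. For $J\subseteq K$, we regard $\Delta(J)$ as a face of the simplex $\Delta(K)$, whose vertices are denoted $\mathbf e_k$.

**Blocks and models.** A *block* $(K,X,Y,c,p)$ describes one stage of play. The outcome set $K$ is finite. The choice sets $X$ of the controller and $Y$ of nature are nonempty compact convex metrizable subsets of locally convex spaces. The maps $c:X\times Y\to\mathbb R$ and $p:X\times Y\to\Delta(K)$ are continuous and affine in each argument. For $z\in\mathbb R^K$, put

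$$
f^x(z):=\min_{y\in Y}\{c(x,y)+p(x,y)^\top z\},\qquad f(z):=\max_{x\in X}f^x(z).
$$

The minimax theorem allows the two optimizations to be exchanged.

A *model* has a finite state set $S$. Each state $i$ carries a block, a successor map $s_i:K_i\to S$, and outcome rewards $r_i\in\mathbb R^{K_i}$. At $i$, the players choose $x$ and $y$ simultaneously, and an outcome $k$ is drawn from $p_i(x,y)$. The controller receives $c_i(x,y)+r_{ik}$, and the state becomes $s_i(k)$. Strategies may randomize and depend on the past. There are three main cases.

- An **$s$-rectangular robust MDP** has $K=S$, $X=\Delta(A)$ for a finite action set $A$, and $Y\subseteq\Delta(S)^A$. For $y=(p_a)_a$ and action rewards $c_a$, we set $c=\sum_ax_ac_a$ and $p=\sum_ax_ap_a$.
- An **$(s,a)$-rectangular robust MDP** is the case $Y=\prod_aU_a$. Its Bellman operator is the post-action operator of [7]. Taking convex hulls does not change that operator, so we assume convex row sets.
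- A **zero-sum stochastic game** with compact metric action sets and continuous data is obtained by taking $X$ and $Y$ to be the sets of mixed actions.

**Dynamic programming operators.** For a stationary policy $\pi\in\prod_iX_i$, define

$$
(Tv)_i:=f_i(r_i+v\circ s_i),\qquad (T^\pi v)_i:=f_i^{\pi_i}(r_i+v\circ s_i).
$$

These maps are monotone and commute with the addition of constants, so they are nonexpansive. Let $R_N(i;\sigma,\tau)$ be the expected total reward over $N$ stages under strategies $\sigma,\tau$. By backward induction, the $N$-stage game has value $T^N0$ and Markov optimal strategies, and $((T^\pi)^N0)_i=\inf_\tau R_N(i;\pi,\tau)$. The discounted value solves $V_\epsilon=T((1-\epsilon)V_\epsilon)$.

The model *has value* $g$ if $\epsilon V_\epsilon\to g$ as $\epsilon\downarrow0$. By [14, Theorem 1.2], this is equivalent to $T^N0/N\to g$. That theorem requires nonexpansiveness and a bound $\|\lambda T(v/\lambda)-\mu T(v/\mu)\|\le C|\lambda-\mu|$, which holds because stage rewards are bounded.

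**The vector Bellman system.** Let $(\widehat Tg)_i$ be the value of the one-shot game $p_i(x,y)^\top(g\circ s_i)$, and let $X_i(g),Y_i(g)$ be its sets of optimal choices. Put

$$
(L_gh)_i:=\max_{x\in X_i(g)}\min_{y\in Y_i(g)}\{c_i(x,y)+p_i(x,y)^\top(r_i+h\circ s_i)\}.
$$

The gain-first, bias-second system is

$$
g=\widehat Tg,\qquad g+h=L_gh. \tag{1}
$$

By Lemma B.1, it is equivalent to

$$
T(tg+h)=(t+1)g+h+o(1)\qquad(t\to\infty). \tag{2}
$$

In the $(s,a)$-rectangular case, the system of [7, Section 4] is also equivalent to (2), so the two systems have the same solutions.

**Three properties of a model.**

- **(Sol)** System (1) has a finite solution.
- **(Stat)** The model has a value $g$, and some stationary policy has *bounded loss*: there is $H<\infty$ with $(T^\pi)^N0\ge Ng-H\mathbf 1$ for all $N$.
- **(Opt)** The model has a value $g$, and some policy $\sigma$ satisfies $\liminf_N\inf_\tau R_N(i;\sigma,\tau)/N\ge g_i$ for all $i$.

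Exchanging the players and negating all rewards gives the *dual* model, whose operator is $v\mapsto-T(-v)$. This defines (Stat) and (Opt) for nature. Property (Sol) is invariant under duality.

## 3 Absorbing tests and the local-to-global principle

Fix a block, a set $J\subseteq K$, and vectors $z,w\in\mathbb R^K$ with $w=0$ on $J$. The **test** $(J,z,w)$ is the following model. One state $o$ carries the block, with outcome rewards $z$. Outcomes in $J$ return to $o$. Each outcome $k\notin J$ leads to an absorbing state that pays $w_k$ per stage. Absorbing states use the trivial block, which has one outcome and no choices.

**Theorem 3.1 (Local-to-global principle).** *Let $\mathsf P$ be any one of* (Sol), (Stat), (Opt). *If every test of every block of a model has $\mathsf P$, then the model has $\mathsf P$. In the case* (Opt), *the optimal policy can be chosen Markov, and stationary $\delta$-optimal policies exist for all $\delta>0$. The same statements hold for nature.*

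Tests are themselves models. Hence, for any family of blocks containing the trivial one, **all models built from the family have $\mathsf P$ if and only if all its tests do.**

*Proof sketch.* Take a limit point $g$ of $\epsilon V_\epsilon$. Along a subsequence, the states split into ordered clusters. Differences of discounted values converge inside a cluster and diverge between clusters.

We process the clusters from lowest to highest. At a state $i$, we form the test whose returning outcomes lead to states of gain $g_i$ in the current cluster or a lower one. The discounted equation forces this test to have value at least $g_i$. Property $\mathsf P$ then gives a Bellman inequality at $i$, provided that every other outcome receives a finite bonus.

One bias vector supplies all these bonuses. States of equal gain in higher clusters have not yet been processed, so their biases can be raised freely. For states of different gain, we add $\Lambda g_j^2$ to each bias $h_j$. Seen from $i$, this shifts the time parameter and adds the bonus $\Lambda(g_j-g_i)^2$, which is positive whether the gain rises or falls.

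The result is a global lower Bellman inequality. Iterating it proves the strategic statements, and combining it with its dual proves solvability. Appendix C contains the details. ∎

For finite games the bounded-loss requirement is automatic.

**Corollary 3.2 (Finite stochastic games).** *Let $\mathcal F$ be any family of finite transition tables $A\times B\to\Delta(K)$. Consider the zero-sum stochastic games whose nonabsorbing states use tables from $\mathcal F$, with arbitrary successor maps and payoffs. The maximizer has a stationary average-optimal strategy in all these games if and only if it has one in those with a single nonabsorbing state.*

*Proof.* A finite game has a value, which is also its average-payoff value [15]. For stationary $\pi$, the map $T^\pi$ is piecewise affine, so it has an invariant half-line [16]. Thus $(T^\pi)^N0-Ng^\pi$ is bounded, where $g^\pi$ is the worst-case gain of $\pi$. Property (Stat) is therefore the existence of a stationary optimal strategy. Outcome rewards can be included in the payoffs, and Theorem 3.1 applies. ∎

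**Remark.** The existence of a value does not obey such a principle. Every compact absorbing game has a value [17], but a compact game with two nonabsorbing states may have none [18]. In Theorem 3.1, the existence of the value is part of the conclusion.

## 4 Exact geometric conditions for solvability

### 4.1 Regular row sets

Let $U\subseteq\Delta(K)$ be nonempty, compact and convex. For $J\subseteq K$, write $\alpha(p):=\sum_{k\notin J}p_k$ for the exit probability. We call $U$ **regular** if the following conditions hold for every $J$.

- **(E) Exit attainment.** If some row exits, then for every $w$ vanishing on $J$, the ratio $p^\top w/\alpha(p)$ attains its infimum over $\{p\in U:\alpha(p)>0\}$.
- **(P) Exact penalty.** If $p^\top z\ge0$ on $U\cap\Delta(J)$, then there is $M<\infty$ with $p^\top z\ge-M\alpha(p)$ on $U$.

Condition (E) says that nature has a best way to leave $J$. Condition (P) says that a small leak improves nature's running payoff by at most a multiple of the leak.

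**Theorem 4.1 (Characterization of solvable row sets).**

(a) *If all row sets of an $(s,a)$-rectangular model are regular, then for every reward the model has* (Sol), *and has* (Stat) *for both players.*

(b) *If $U\subseteq\Delta(K)$ is not regular, some one-action model with $|K|+1$ states and state rewards fails* (Sol). *One of its row sets is $U$, and all its other transitions are deterministic.*

Thus the regular sets form the largest class, containing the deterministic rows, that guarantees solvability row by row. Polytopes are regular, because both conditions reduce to the vertices. Sets with a support gap are regular, because their exiting rows form a compact set. These are conditions (A) and (B) of [7, Proposition 5.3].

### 4.2 Divergence balls

For a function $D$ on $\Delta(K)$, let $U_\rho:=\{p:D(p)\le\rho\}$, assumed nonempty. The *critical radii* are

$$
\rho_J:=\min_{p\in\Delta(J)}D(p),\qquad \varnothing\ne J\subsetneq K.
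$$

A *$\varphi$-divergence* is $D(p)=\sum_kp^0_k\varphi(p_k/p^0_k)$, where the nominal row $p^0$ has support $K$. We take $\varphi$ strictly convex and differentiable on $(0,\infty)$, with $\varphi(1)=0$. The values $\varphi(0)$ and $\varphi'(0)$ are limits from the right.

**Theorem 4.2 (Classification of radii).**

(a) *If $D$ is finite, convex and continuous, and $\rho$ is not critical, then $U_\rho$ satisfies* (E) *for all $J$. If $D$ is also Lipschitz, then $U_\rho$ is regular.*

(b) *For a $\varphi$-divergence with $|K|\ge3$, the set of radii at which $U_\rho$ is not regular is*

$$
\begin{cases}
\varnothing, & \varphi(0)=\infty,\\
\{\rho_J:2\le|J|<|K|\}, & \varphi'(0)>-\infty,\\
[\min_J\rho_J,\ \max_J\rho_J), & \varphi(0)<\infty,\ \varphi'(0)=-\infty.
\end{cases}
$$

For $|K|\le2$, every ball is a polytope. With $p_{\min}:=\min_kp^0_k$, part (b) gives the following table.

| Divergence | Radii at which the ball is not regular |
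|---|---|
| Reverse KL | none |
| Pearson $\chi^2$ | $1/p^0(J)-1$, for proper subsets $J$ with at least two elements |
| KL | $[-\log(1-p_{\min}),\ -\log p_{\min})$ |
| Squared Hellinger | $[1-\sqrt{1-p_{\min}},\ 1-\sqrt{p_{\min}})$ |

The KL counterexample in [7] lies at the left endpoint of this interval. The failure persists because a leak of size $\lambda$ releases KL budget of order $\lambda\log(1/\lambda)$, which nature can spend inside the face. At noncritical radii, however, this matters only for exceptional rewards.

**Theorem 4.3 (Generic solvability).** *Suppose every row set of an $(s,a)$-rectangular model satisfies* (E) *for all $J$. Then nature has* (Stat) *for every reward, and* (Sol) *holds for Lebesgue-almost every state-action reward vector. In particular, this applies to KL and Hellinger balls of any noncritical radii.*

### 4.3 Coupled ambiguity

**Proposition 4.4 (A support criterion).** *Consider an $s$-rectangular block in which every feasible row $p_a$ has a fixed support $K_a$.*

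(a) *Suppose $|K_b\setminus K_a|\le1$ for all actions $a,b$ with $|K_a|\ge2$. Then every test has* (Stat) *for both players.*

(b) *Suppose there are exactly two actions $a,b$, with $|K_a|\ge2$ and $|K_b\setminus K_a|\ge2$. Let $Y=\{D_a(p_a)+D_b(p_b)\le\rho\}$ for $\varphi$-divergences $D_a,D_b$, with any $\rho>0$ small enough to preserve the supports. Then some test fails* (Opt).

Part (a) covers states whose actions share a support. It also covers all fixed-support states with at most three successors, as in birth-death control.

## 5 Planning from Bounded Loss

The planner of [7], adapted from [19], sets $z_0=T^N0$ and $\widehat g_N=z_0/N$. It then computes

$$
z_{m+1}=\frac{2}{m+3}z_0+\frac{m+1}{m+3}(Tz_m-\widehat g_N),\qquad 0\le m<N,
$$

and returns $Z_N=z_N$.

**Corollary 5.1.** *Suppose every test of every block of a model has* (Stat) *for both players. Then the model has* (Sol). *If $g$ is its value and $H$ bounds both players' losses, then for all $N\ge1$ and $0<\epsilon<1$,*

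$$
\|V_\epsilon-g/\epsilon\|\le H,\qquad \|\widehat g_N-g\|\le\frac HN,\qquad \|TZ_N-Z_N-g\|\le\frac{20H}{N}.
$$

*This applies to any mixture of states with regular row sets and states satisfying Proposition 4.4(a).*

In [7], the $1/N$ rate is obtained for polytopes, or under a decay assumption on the remainder in (2). Corollary 5.1 needs no bound on that remainder.

## 6 Conclusion

Whether a family of one-step structures guarantees Bellman solvability, stationary optimality with bounded loss, or an optimal policy is decided by its absorbing models. For $(s,a)$-rectangular ambiguity this gives an exact geometric criterion and a classification of the usual divergence balls.

**Limitations.** The criteria are necessary and sufficient for families of models. A particular model may be solvable although one of its blocks fails a test. The loss bound $H$ depends on the instance, and we do not estimate it.

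---

**Appendix organization.** Appendix A discusses related work, and Appendix B collects operator facts. Appendix C proves the local-to-global principle. Appendices D and E prove the results of Sections 4 and 5.

## A Related work

**Local conditions in concurrent games.** The idea of testing a one-step interaction in games with one nontrivial state is due to Bordais, Bouyer and Le Roux. They proved transfer theorems for reachability [20] and, assuming the local condition for both players, for parity objectives [21]. Those results concern finite action sets and are proved by analyzing end components. Theorem 3.1 concerns average rewards and compact action sets, and its proof constructs a bias vector.

**Stationary strategies in stochastic games.** Stationary optimal strategies are known for perfect information [9], switching control [10], and additive structures [11–13]. Their existence in a given finite game can be expressed by a global nonlinear program [22]. Corollary 3.2 characterizes every class with this property that is defined by the transition table at each state.

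Flesch, Thuijsman and Vrieze [23] showed that an optimal strategy in a finite game yields stationary $\delta$-optimal and Markov optimal strategies. Our treatment of (Opt) borrows their restriction to value-preserving actions and their use of successively better stationary strategies.

**Finite biases.** Schweitzer [24] characterized solvability of a given compact one-player model, and [7] extended this to robust control. We use Schweitzer's criterion only for Theorem 4.3. Radius conditions for constant-gain solvability under weak communication appear in [5]. Condition (P) is a form of the constraint qualification known in convex analysis as the strong conical hull intersection property.

## B Preliminaries

Part (i) below is Mills' formula for the derivative of a game value [25]. Parts (ii) and (iii) follow the corresponding $(s,a)$-rectangular arguments in [7].

**Lemma B.1.**

(i) *For all $g,h$, we have $T(tg+h)-t\widehat Tg\to L_gh$ as $t\to\infty$.*

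(ii) *Equations* (1) *and* (2) *are equivalent, and they imply that the model has value $g$.*

(iii) *Property* (Sol) *holds if there are $g,h^-,h^+$ with*

$$
T(tg+h^-)\ge(t+1)g+h^--o(1),\qquad T(tg+h^+)\le(t+1)g+h^++o(1).
$$

*Proof.* (i) Fix $i$, and let $x_t$ be optimal in $(T(tg+h))_i$. Then $\min_yp_i(x_t,y)^\top(g\circ s_i)\ge(\widehat Tg)_i-O(1/t)$, so every limit point of $x_t$ lies in $X_i(g)$. For each $y\in Y_i(g)$,

$$
(T(tg+h)-t\widehat Tg)_i\le c_i(x_t,y)+p_i(x_t,y)^\top(r_i+h\circ s_i).
$$

Hence the upper limit is at most $(L_gh)_i$. The dual argument and the minimax theorem on $X_i(g)\times Y_i(g)$ bound the lower limit.

(ii) Dividing (2) by $t$ gives $\widehat Tg=g$, and the equivalence follows from (i). Summing the remainders in (2) and using nonexpansiveness gives $T^Nh=Ng+h+o(N)$.

(iii) Dividing both inequalities by $t$ gives $\widehat Tg=g$. The map $G:=L_g-g$ is monotone and continuous, and commutes with constants. By (i), $h^-\le Gh^-$ and $Gh^+\le h^+$. Add a constant to $h^+$ so that $h^-\le h^+$. Then $G^mh^-$ increases and stays below $h^+$, so it converges to a fixed point of $G$. ∎

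**Lemma B.2.** *If $(T^\pi)^N0\ge Ng-H\mathbf 1$ for all $N$, then $V_\epsilon\ge g/\epsilon-H\mathbf 1$.*

*Proof.* Against any $\tau$, the discounted reward of $\pi$ equals $\epsilon\sum_{N\ge1}(1-\epsilon)^{N-1}R_N(i;\pi,\tau)$. This is at least $g_i/\epsilon-H$. ∎

**Identities for tests.** In a test $(J,z,w)$, let $\chi$ be the indicator vector of $K\setminus J$, and put $\alpha(x,y):=p(x,y)^\top\chi$. Set $t=(1-\epsilon)/\epsilon$ and $\gamma_\epsilon=\epsilon V_\epsilon(o)$. The discounted equation at $o$ becomes

$$
\gamma_\epsilon=f\bigl(z+t(w-\gamma_\epsilon\chi)\bigr). \tag{3}
$$

The worst-case $N$-stage reward $u_N$ of a stationary choice $x$, starting from $o$, satisfies

$$
u_0=0,\qquad u_{N+1}=f^x\bigl(z+u_N(\mathbf 1-\chi)+Nw\bigr)=u_N+f^x(z+Nw-u_N\chi). \tag{4}
$$

**Lemma B.3 (Verification in a test).** *Suppose $x$, $\gamma$ and $M\ge0$ satisfy*

$$
p(x,y)^\top(w-\gamma\chi)\ge0,\qquad c(x,y)+p(x,y)^\top z+M\alpha(x,y)\ge\gamma\qquad(y\in Y). \tag{5}
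$$

*Then $x$ secures at least $N\gamma-M$ from $o$ over $N$ stages. Dually, a choice $y$ concedes at most $N\gamma+M$ if*

$$
p(x,y)^\top(w-\gamma\chi)\le0,\qquad c(x,y)+p(x,y)^\top z-M\alpha(x,y)\le\gamma\qquad(x\in X). \tag{6}
$$

*Proof.* If $u_N\ge N\gamma-M$, then (4) and monotonicity give

$$
u_{N+1}\ge N\gamma-M+f^x\bigl(z+N(w-\gamma\chi)+M\chi\bigr)\ge(N+1)\gamma-M.
$$

Induction and duality finish the proof. ∎

## C Proof of Theorem 3.1: the local-to-global principle

### C.1 From a test to a one-step inequality

Call a test *favorable* if

$$
\limsup_{t\to\infty}f\bigl(z+t(w+\theta\chi)\bigr)\ge0\qquad\text{for every }\theta>0.
$$

**Lemma C.1.** *Suppose a favorable test has $\mathsf P$. Then there are $M\ge0$, a map $F$, and a nonincreasing function $e:[0,\infty)\to[0,\infty)$ such that*

$$
F(z+tw+M\chi)\ge-e(t)\qquad(t\ge0). \tag{7}
$$

*They can be chosen as follows.*

- *For* (Sol): *$F=f$ and $e(t)\to0$.*
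- *For* (Stat): *$F=f^x$ for some $x$, and $e$ is integrable.*
- *For* (Opt): *for any prescribed $\delta>0$, $F=f^x$ for some $x$, and $e\equiv\delta$.*

*Proof.* In all three cases the test has a value. Denote its coordinate at $o$ by $\gamma$.

*Step 1: the value is nonnegative.* If $\gamma<0$, take $\theta=-\gamma/2$. For all large $t$, equation (3) and monotonicity give $f(z+t(w+\theta\chi))\le\gamma_\epsilon$. Since $\gamma_\epsilon\to\gamma<0$, the test is not favorable. Thus $\gamma\ge0$.

*Step 2: the case* (Sol). Normalize a solution by $h_o=0$, and put $M=\|h\|$. Its gain is $\gamma$ at $o$ and $w_k$ at the absorbing state $k$. Equation (2) at $o$ gives

$$
f\bigl(z+t(w-\gamma\chi)+M\chi\bigr)\ge\gamma-o(1).
$$

Since $\gamma\ge0$, we obtain $\liminf_tf(z+tw+M\chi)\ge0$. Take $e(t)=\sup_{t'\ge t}\max\{-f(z+t'w+M\chi),0\}$.

*Step 3: the case* (Stat). Let $x$ have loss at most $H$, so that $u_N\ge-H$. Put $\phi(t):=f^x(z+tw+H\chi)$. By (4), $u_{N+1}-u_N\le\phi(N)$. Therefore

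$$
\sum_{m<N}\phi(m)\ge-H\qquad\text{for all }N. \tag{8}
$$

If $p(x,y)^\top w<0$ for some $y$, then $\phi(t)\to-\infty$, contradicting (8). Hence $\phi$ is nondecreasing, and $e:=\max\{-\phi,0\}$ is nonincreasing. Either $e$ is eventually zero, or $\phi$ is always negative and (8) gives $\sum_me(m)\le H$. In both cases $e$ is integrable. Take $M=H$.

*Step 4: value-preserving choices in the case* (Opt). Let $\sigma$ be an optimal policy. Define the compact convex sets

$$
X_0:=\{x:p(x,y)^\top(w-\gamma\chi)\ge0\ \ \forall y\in Y\},\qquad Y_0:=\{y:\alpha(x,y)=0\ \ \forall x\in X_0\}.
$$

Suppose nature uses a fixed sequence from $Y_0$ during the first $m\ge0$ stages. We claim that the state at time $m$ is $o$ almost surely, and that the mean $\bar x_m$ of the controller's choice at that time lies in $X_0$.

Assume the first assertion at time $m$. If $\bar x_m\notin X_0$, nature can choose $y$ with $p(\bar x_m,y)^\top(w-\gamma\chi)<0$ and then play optimally for the remaining horizon. As $N\to\infty$, the total reward is then at most

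$$
N\bigl(\gamma+p(\bar x_m,y)^\top(w-\gamma\chi)\bigr)+o(N).
$$

This contradicts optimality, so $\bar x_m\in X_0$. Any choice from $Y_0$ at time $m$ therefore has exit probability zero, and the claim follows by induction.

The case $m=0$ shows that $X_0\ne\varnothing$. Write $\ell(x,y):=c(x,y)+p(x,y)^\top z$. Letting nature repeat one $y\in Y_0$ forever gives $\max_{x\in X_0}\ell(x,y)\ge\gamma\ge0$. By the minimax theorem, some $x^*\in X_0$ has $\ell(x^*,\cdot)\ge0$ on $Y_0$. If $Y_0$ is empty, take any $x^*\in X_0$.

*Step 5: forcing an exit against the remaining replies.* The compact set $Y_1:=\{y:\ell(x^*,y)\le-\delta/2\}$ is disjoint from $Y_0$. Each of its points therefore exits with positive probability against some element of $X_0$. Taking a finite subcover and averaging gives $x'\in X_0$ and $\kappa>0$ with $\alpha(x',\cdot)\ge\kappa$ on $Y_1$. If $Y_1$ is empty, take $x'=x^*$.

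Choose $\lambda>0$ so small that $x:=(1-\lambda)x^*+\lambda x'$ satisfies $|\ell(x,\cdot)-\ell(x^*,\cdot)|\le\delta/2$. With $M=\max|\ell|/(\lambda\kappa)$, we have $\ell(x,y)+M\alpha(x,y)\ge-\delta$ both on and off $Y_1$. Also $p(x,y)^\top w\ge\gamma\alpha(x,y)\ge0$, because $x\in X_0$. This proves (7). ∎

### C.2 Combining the one-step inequalities

**Proposition C.2.** *Suppose every test of every block of a model has $\mathsf P$. Let $g$ be any limit point of $\epsilon V_\epsilon$ as $\epsilon\downarrow0$. Then there are $h$, $t_0$ and a nonincreasing function $e\ge0$ such that*

$$
\mathcal T(tg+h)\ge(t+1)g+h-e(t)\mathbf 1\qquad(t\ge t_0). \tag{9}
$$

*For* (Sol), *$\mathcal T=T$ and $e\to0$. For* (Stat), *$\mathcal T=T^\pi$ for some stationary $\pi$, and $e$ is integrable. For* (Opt) *and any prescribed $\delta>0$, $\mathcal T=T^\pi$ for some stationary $\pi$, and $e\equiv\delta$.*

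*Proof.*

*Step 1: order the states.* Choose $\epsilon_n\downarrow0$ with $\epsilon_nV_{\epsilon_n}\to g$. Put $u^n:=(1-\epsilon_n)V_{\epsilon_n}$ and $t_n:=(1-\epsilon_n)/\epsilon_n$. Then

$$
Tu^n-u^n=u^n/t_n\longrightarrow g. \tag{10}
$$

Pass to a subsequence along which every difference $u^n_j-u^n_i$ converges in $[-\infty,\infty]$. Having a finite limit is an equivalence relation. Number its classes $C_1,\ldots,C_L$ so that $u^n_j-u^n_i\to-\infty$ whenever $j$ lies in an earlier class than $i$.

Choose $i_l\in C_l$. We will define constants $\beta_1,\ldots,\beta_L$ in this order, and set

$$
b_j:=\beta_l+\lim_n(u^n_j-u^n_{i_l})\qquad(j\in C_l).
$$

Start with $\beta_1=0$.

*Step 2: construct a favorable test at each state.* Suppose $\beta_1,\ldots,\beta_l$ have been defined, and let $i\in C_l$. Define

$$
J_i:=\{k\in K_i:s_i(k)\in C_1\cup\cdots\cup C_l,\ g_{s_i(k)}=g_i\},\qquad w^i_k:=g_{s_i(k)}-g_i,
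$$

$$
z^i_k:=\begin{cases}r_{ik}-g_i+b_{s_i(k)}-b_i,&k\in J_i,\\ r_{ik}-g_i,&k\notin J_i.\end{cases}
$$

These data use only coordinates of $b$ that are already defined, and $w^i$ vanishes on $J_i$. Let $\chi^i$ be the indicator of $K_i\setminus J_i$. For every $\theta>0$,

$$
r_i+u^n\circ s_i-(u^n_i+g_i)\mathbf 1\le z^i+t_n(w^i+\theta\chi^i)+o(1). \tag{11}
$$

To check this, fix an outcome $k$ and write $j=s_i(k)$. There are three cases.

- If $k\in J_i$ and $j\in C_l$, then $u^n_j-u^n_i\to b_j-b_i$.
- If $k\in J_i$ and $j$ lies in an earlier class, then $u^n_j-u^n_i\to-\infty$.
- If $k\notin J_i$, then $u^n_j-u^n_i=t_nw^i_k+o(t_n)$ by (10), and $\theta t_n$ dominates the error.

Applying $f_i$ to the left side of (11) gives $(Tu^n-u^n)_i-g_i$, which tends to zero. By monotonicity, the test $(J_i,z^i,w^i)$ is favorable. Lemma C.1 therefore supplies $F_i$, $M_i$ and $e_i$ with

$$
F_i(z^i+tw^i+M_i\chi^i)\ge-e_i(t)\qquad(t\ge0). \tag{12}
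$$

After treating all $i\in C_l$, if $l<L$, choose $\beta_{l+1}$ so large that

$$
b_j-b_i\ge M_i\qquad(j\in C_{l+1},\ i\in C_1\cup\cdots\cup C_l). \tag{13}
$$

This defines $b$ and gives (12) at every state.

*Step 3: separate different gains.* Choose $\Lambda\ge0$ so large that

$$
b_j-b_i+\Lambda(g_j-g_i)^2\ge M_i\qquad\text{whenever }g_j\ne g_i. \tag{14}
$$

Put $h_j:=b_j+\Lambda g_j^2$. For $v=tg+h$, we have the identity

$$
v_j-v_i=(t+2\Lambda g_i)(g_j-g_i)+\Lambda(g_j-g_i)^2+b_j-b_i.
$$

An outcome outside $J_i$ leads either to a different gain, or to the same gain in a later class. We use (14) in the first case and (13) in the second. This gives

$$
r_i+v\circ s_i-(v_i+g_i)\mathbf 1\ \ge\ z^i+(t+2\Lambda g_i)w^i+M_i\chi^i,
$$

with equality on $J_i$.

Set $t_0:=2\Lambda\|g\|$ and $e(t):=\max_ie_i(t-t_0)$. For $t\ge t_0$, applying $F_i$ and (12) yields

$$
F_i(r_i+v\circ s_i)\ge v_i+g_i-e(t).
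$$

For (Sol), $F_i=f_i$. In the other cases $F_i=f_i^{x_i}$, and we put $\pi_i=x_i$. This is (9), and $e$ has the stated form. ∎

### C.3 Completion of the proof

Stage rewards are bounded, so $\epsilon V_\epsilon$ has a limit point $g$.

*The case* (Sol). Proposition C.2 gives the lower inequality of Lemma B.1(iii). The tests of the dual model are the duals of the original tests, so they also have (Sol). Applying the proposition to the dual model and its limit point $-g$ gives the upper inequality. Hence the model has (Sol).

*The case* (Stat). Iterating (9) from $t_0g+h$ and using nonexpansiveness gives

$$
(T^\pi)^N0\ge Ng-\Bigl(2\|t_0g+h\|+\sum_{m<N}e(t_0+m)\Bigr)\mathbf 1. \tag{15}
$$

The sum is bounded, because $e$ is nonincreasing and integrable. By Lemma B.2, every limit point of $\epsilon V_\epsilon$ is at least $g$. Since $g$ was an arbitrary limit point, all limit points coincide. The model thus has value $g$, and $\pi$ has bounded loss.

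*The case* (Opt). Applying (15) with $e\equiv1/m$ gives stationary policies $\pi^m$ and constants $H_m\ge1$ such that

$$
(T^{\pi^m})^N0\ge Ng-(N/m+H_m)\mathbf 1\qquad\text{for all }N. \tag{16}
$$

Using Lemma B.2 and letting $m\to\infty$ shows, as before, that the model has value $g$. Each $\pi^m$ is $1/m$-optimal.

Dividing (9) by $t$ gives $p_i(\pi^m_i,y)^\top(g\circ s_i)\ge g_i$ for all $i,m,y$. Thus, if the controller uses only these policies, the expected gain of the current state never falls below its initial value.

Let $\sigma$ use $\pi^m$ during an $m$th phase of length $\lceil m(H_1+\cdots+H_{m+1})\rceil$. Write $m(t)$ for the phase containing stage $t$. If stage $N-1$ lies in phase $m+1$, applying (16) to each phase gives

$$
R_N(i;\sigma,\tau)\ge Ng_i-\sum_{t<N}\frac1{m(t)}-\frac Nm\qquad\text{for every }\tau.
$$

Both error terms are $o(N)$, so the Markov policy $\sigma$ is optimal.

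The statements for nature follow by duality. ∎

## D Proofs of the geometric conditions

### D.1 Proof of Theorem 4.1

*Step 1: regular sets pass the tests.* Consider a test of a block with row sets $U_a$ and action rewards $c_a$. With $\inf\varnothing=+\infty$, define

$$
\eta_a:=\inf_{p\in U_a\cap\Delta(J)}(c_a+p^\top z),\qquad \xi_a:=\inf_{p\in U_a,\ \alpha(p)>0}\frac{p^\top w}{\alpha(p)},\qquad \gamma:=\max_a\min\{\eta_a,\xi_a\}.
$$

For each action, compactness and (E) provide a row $q_a$ of one of two kinds. Either $\alpha(q_a)=0$ and $c_a+q_a^\top z\le\gamma$, or $\alpha(q_a)>0$ and $q_a^\top(w-\gamma\chi)\le0$. Hence $y=(q_a)_a$ satisfies (6) for large $M$.

Let $a$ attain the maximum defining $\gamma$. Since $\xi_a\ge\gamma$, this action satisfies the first inequality of (5). Since $\eta_a\ge\gamma$, condition (P) applied to $z+(c_a-\gamma)\mathbf 1$ gives the second.

By Lemma B.3, the test has (Stat) for both players. Theorem 3.1 transfers this to the model. Since $T\ge T^\pi$, Proposition C.2 and its dual give both inequalities of Lemma B.1(iii), and hence (Sol). This proves (a).

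*Step 2: a model that detects irregularity.* Given $U$ and $(J,z,w)$, take the state set $\{o\}\cup K$. State $o$ has reward zero and row set $U$. A state $k\in J$ pays $z_k$ and returns to $o$. A state $k\notin J$ is absorbing and pays $w_k$. Suppose all these models are solvable. We show that $U$ is regular.

Normalize a solution by $h_o=0$, and put $\gamma=g_o$. For $k\in J$ we have $g_k=\gamma$ and $h_k=z_k-\gamma$. For $k\notin J$ we have $g_k=w_k$. The equations at $o$ are

$$
\min_{p\in U}p^\top(w-\gamma\chi)=0,\qquad \gamma=\min_{p\in U'}p^\top h, \tag{17}
$$

where $U'$ is the set of minimizers in the first equation. Both (E) and (P) are trivial if no row exits, so assume that some row does.

*Step 3: condition* (E). Add a multiple of $\chi$ to $w$ so that the infimum in (E) is zero, and take $z=\mathbf 1$. The first equation of (17) gives $\gamma\le0$. A nonexiting row has $p^\top h=1-\gamma>\gamma$, so a minimizer $p$ in the second equation exits. Since $p\in U'$, its ratio is $p^\top w/\alpha(p)=\gamma\le0$. It therefore attains the infimum.

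*Step 4: condition* (P). Take $z$ as in (P) and $w=0$. Again $\gamma\le0$. If $\gamma<0$, then $U'=U\cap\Delta(J)$, and (17) gives $\gamma\ge-\gamma>0$, a contradiction. Thus $\gamma=0$ and $U'=U$, so $p^\top h\ge0$ on $U$. Since $h=z$ on $J$, condition (P) holds with $M=\max_{k\notin J}|h_k-z_k|$. ∎

### D.2 Proof of Theorem 4.2

Both conditions are trivial for $J=K$. They follow from compactness when $U_\rho$ misses $\Delta(J)$, because $\alpha$ is then bounded away from zero. It remains to consider nonempty proper $J$ with $\rho\ge\rho_J$.

*Step 1: noncritical radii.* Suppose $\rho>\rho_J$. Choose $\bar p\in\Delta(J)$ with $\kappa:=\rho-D(\bar p)>0$. By continuity, $(1-\lambda)\bar p+\lambda\mathbf e_j\in U_\rho$ for every $j\notin J$ and all small $\lambda>0$. Choosing $j$ to minimize $w_j$ proves (E).

Suppose also that $D$ is $C$-Lipschitz for the $\ell_1$ norm. Given $p\in U_\rho$, write $\alpha=\alpha(p)$. Move the mass outside $J$ onto $\bar p$, obtaining $p'\in\Delta(J)$ with $\|p'-p\|_1=2\alpha$. Then $D(p')\le\rho+2C\alpha$. Put

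$$
\theta:=\frac{2C\alpha}{\kappa+2C\alpha},\qquad p'':=(1-\theta)p'+\theta\bar p.
$$

By convexity, $p''\in U_\rho\cap\Delta(J)$. Moreover, $\|p''-p\|_1\le(2+4C/\kappa)\alpha$. Hence (P) holds with $M=(2+4C/\kappa)\|z\|$. This proves (a).

*Step 2: the regular cases in* (b). If $\varphi(0)=\infty$, the ball misses every proper face and is regular. Assume from now on that $\varphi(0)<\infty$. By Jensen's inequality, the unique minimizer of $D$ on $\Delta(J)$ is $p^0(\cdot\mid J)$. In particular,

$$
\rho_J=p^0(J)\,\varphi(1/p^0(J))+(1-p^0(J))\,\varphi(0).
$$

For $\rho<\min_J\rho_J$, the ball misses every proper face. For $\rho\ge\max_J\rho_J$, it contains all vertices and is the whole simplex. In both cases it is regular.

If $\varphi'(0)>-\infty$, then $D$ is Lipschitz, and Step 1 handles every $J$ with $\rho>\rho_J$. Suppose that $J=\{k\}$ and $\rho=\rho_J$. Condition (P) holds with $M=\|z\|$. The derivative of $D$ at $\mathbf e_k$ toward any other vertex is $\varphi'(0)-\varphi'(1/p^0_k)<0$. Every single exit is therefore feasible, and (E) holds.

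*Step 3: a partly covered face.* In each remaining case, we find a proper $J$ for which $W:=U_\rho\cap\Delta(J)$ is neither empty nor all of $\Delta(J)$.

If $\varphi'(0)>-\infty$ and $\rho=\rho_J$ with $2\le|J|<|K|$, use this $J$. Then $W=\{p^0(\cdot\mid J)\}$.

If $\varphi'(0)=-\infty$ and $\rho$ lies in the stated interval, then the ball meets some proper face $\Delta(J_1)$ and omits some vertex $\mathbf e_k$. If it does not contain $\Delta(J_1)$, take $J=J_1$. Otherwise take $J=\{k,k'\}$ with $k'\in J_1$. This set is proper because $|K|\ge3$.

*Step 4: failure of* (P). Choose $q\in\Delta(J)\setminus W$. By separation, there is $z$ with $\min_{p\in W}p^\top z=0>q^\top z$. Let $\bar p$ attain this minimum. Fix $j\notin J$ and $B>0$, and put

$$
p_\lambda:=(1-\lambda-B\lambda)\bar p+B\lambda q+\lambda\mathbf e_j.
$$

The right derivative of $D(p_\lambda)$ at $\lambda=0$ is negative. In the first case of Step 3, it equals $\varphi'(0)-\varphi'(1/p^0(J))$. In the second, coordinate $j$ contributes $-\infty$, while convexity bounds every other contribution from above.

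Thus $p_\lambda\in U_\rho$ for small $\lambda>0$. But

$$
p_\lambda^\top z/\alpha(p_\lambda)=Bq^\top z+z_j,
$$

which is unbounded below as $B\to\infty$. Hence (P) fails. ∎

### D.3 Proof of Theorem 4.3

For a deterministic stationary policy $\pi$, let $q$ range over the choices of one feasible row at each state. Write $P_q$ for the transition matrix and $P_q^\infty$ for its Cesàro limit. Define $G^\pi(u):=\inf_qP_q^\infty u$ coordinatewise. We use two known results.

- For every reward $r$, the value $g$ exists, and some deterministic stationary $\pi$ has $G^\pi(r^\pi)=g$, where $r^\pi$ is its reward vector ([6]; [7, Theorems 3.1–3.2]).
- Let $Q_*:=\{q:P_q^\infty r^\pi=g\}$. For $q\in Q_*$, let $\psi(q)$ solve $(I-P_q)\psi=r^\pi-g$ and $P_q^\infty\psi=0$. If $Q_*$ is nonempty and $\psi$ is bounded below on it, then $T^\pi$ satisfies (2) with gain $g$ and some finite $h$ ([24, Theorem 1]; [7, Theorem 5.1]).

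*Step 1: nature's side.* In Step 1 of Appendix D.1, the proof of (6) used only (E). For the controller's action $a$ and any $\delta>0$, the compact set $\{p\in U_a:c_a+p^\top z\le\gamma-\delta\}$ misses $\Delta(J)$. Hence (5) holds with $\gamma-\delta$ and a large $M$.

Every test therefore has value $\gamma$ at $o$ and has (Stat) for nature. By Theorem 3.1, the model has (Stat) for nature. Restricting nature's stationary choice to $\pi$ gives some $\bar q\in Q_*$.

The dual of Proposition C.2 gives the upper inequality of Lemma B.1(iii). Since $T\ge T^\pi$, it remains to bound $\psi$ from below on $Q_*$.

*Step 2: remove a null set of rewards.* Each coordinate of $G^\pi$ is finite and concave, so $G^\pi$ is differentiable almost everywhere. There are finitely many deterministic policies. For almost every $r$, therefore, each $G^\pi$ is differentiable at $r^\pi$. Fix such an $r$ and an optimal $\pi$.

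For $q\in Q_*$, the linear map $P_q^\infty$ dominates $G^\pi$ and agrees with it at $r^\pi$. It must equal the derivative there. Thus all $q\in Q_*$ have the same recurrent classes and the same invariant laws on them. Call these the *common classes*, and let $\mathcal R$ be their union.

*Step 3: identify the zero-mean classes.* Put $\bar r:=r^\pi-g$. The set $Q_0:=\{q:P_qg=g\}$ is compact and contains $Q_*$. For $q\in Q_0$ we have $P_q^\infty\bar r\ge0$, so $\bar r$ has nonnegative mean on every recurrent class of $q$.

We claim that any such class $C$ with mean zero is a common class. Let $q'$ agree with $q$ on $C$ and with $\bar q$ elsewhere. Then $q'\in Q_0$. Each recurrent class of $q'$ is either $C$ or a recurrent class of $\bar q$, so $P_{q'}^\infty\bar r=0$. Hence $q'\in Q_*$, which proves the claim.

*Step 4: bound the biases.* Suppose $q^n\in Q_*$ and $\psi(q^n)_i\to-\infty$ for some $i$. Pass to a subsequence with $q^n\to q\in Q_0$.

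Let $C$ be a common class, with invariant law $\mu$. This law has full support on $C$, is invariant for $P_q$, and satisfies $\mu^\top\bar r=0$. Thus $C$ is a union of zero-mean recurrent classes of $q$. By Step 3, it is a single class. The matrix $I-P_q|_C+\mathbf 1\mu^\top$ is therefore invertible, and

$$
\psi(q^n)|_C=(I-P_{q^n}|_C+\mathbf 1\mu^\top)^{-1}\bar r|_C
$$

converges. So the biases are bounded on $\mathcal R$, and $i\notin\mathcal R$.

Let $\nu^n_j$ be the expected number of visits to $j$ before entering $\mathcal R$, starting from $i$ under $q^n$. Then $\psi(q^n)_i=(\nu^n)^\top\bar r+O(1)$. Consequently, $(\nu^n)^\top\bar r\to-\infty$ and $\|\nu^n\|_1\to\infty$.

The vector $(\nu^n)^\top(I-P_{q^n})$ is the initial law minus the entrance law, so its $\ell_1$ norm is at most $2$. Any limit point of $\nu^n/\|\nu^n\|_1$ is therefore invariant for $P_q$. It is supported outside $\mathcal R$ and gives $\bar r$ nonpositive mean. Hence $q$ has a zero-mean recurrent class outside $\mathcal R$, contradicting Step 3.

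The assertion about KL and Hellinger balls follows from Theorem 4.2(a). ∎

### D.4 Proof of Proposition 4.4

(a) Fix a test. Let $A_0:=\{a:K_a\subseteq J\}$, and let $A_1$ contain the other actions. By compactness, the exit probabilities of actions in $A_1$ are bounded away from zero. With $\max\varnothing=-\infty$, put

$$
\eta(y):=\max_{a\in A_0}(c_a+p_a^\top z),\qquad \xi(y):=\max_{b\in A_1}\frac{p_b^\top w}{\alpha(p_b)},\qquad \gamma:=\max\{\min_Y\eta,\ \min_Y\xi\}.
$$

If $\gamma=\min\eta$, the minimax theorem gives $x\in\Delta(A_0)$ satisfying (5). If $\gamma=\min\xi$, it gives $x\in\Delta(A_1)$ satisfying the first inequality of (5), and the second holds for large $M$.

If all actions in $A_0$ have singleton supports, then $\eta$ is constant. Otherwise, the hypothesis shows that every action in $A_1$ has exactly one outcome outside $J$, so $\xi$ is constant. In either case one $y$ minimizes both functions. It satisfies (6) for large $M$, and Lemma B.3 applies.

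(b) Take $J=K_a$. Choose $z$ nonconstant on $K_a$, and choose $w$ vanishing on $J$ and nonconstant on $K_b\setminus K_a$. Shift them by multiples of $\mathbf 1$ and $\chi$, respectively, so that

$$
\min_Y(c_a+p_a^\top z)=0,\qquad \min_Yp_b^\top w=0. \tag{18}
$$

A nonconstant affine function has no minimizer in the relative interior of a ball. Attaining either minimum therefore requires the entire budget $\rho$, so the two cannot be attained together. By compactness, there is $\delta>0$ with

$$
\max\{c_a+p_a^\top z,\ p_b^\top w\}\ge2\delta\qquad\text{on }Y.
$$

Put $z'=z-\delta\mathbf 1$ and $w'=w-\delta\chi$. The min-max formula gives $f(z'+tw')\ge0$ for large $t$, so the test $(J,z',w')$ is favorable. If it had (Opt), Lemma C.1 would give $x$ and $M$ with

$$
f^x(z'+tw'+M\chi)\ge-\delta/2\qquad(t\ge0).
$$

If $x_b=0$, the first minimizer in (18) makes the left side at most $-\delta$. If $x_b>0$, the second makes it tend to $-\infty$. Both cases are contradictions. ∎

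## E Proof of Corollary 5.1

Proposition C.2, its dual, and Lemma B.1(iii) give (Sol). Theorem 3.1 gives stationary strategies for both players with a common loss bound $H$. Hence $\|T^N0-Ng\|\le H$. Lemma B.2 and its dual give $\|V_\epsilon-g/\epsilon\|\le H$.

For the displacement, we use the Halpern estimate of [7, Lemma G.1]. It states that if $F$ is nonexpansive and $z_{m+1}=\frac2{m+3}z_0+\frac{m+1}{m+3}Fz_m$, then for every point $z_*$,

$$
\|Fz_N-z_N\|\le\frac{8\|z_0-z_*\|}{N+3}+\frac43\|Fz_*-z_*\|.
$$

Take $F=T-\widehat g_N$, $\epsilon=1/(N+1)$, and $z_*=(1-\epsilon)V_\epsilon$. Both $z_0$ and $z_*$ are within $H$ of $Ng$. Moreover, $Fz_*-z_*=\epsilon V_\epsilon-\widehat g_N$ has norm at most $2H/N$. Therefore

$$
\|TZ_N-Z_N-g\|\le\frac{16H}{N+3}+\frac{8H}{3N}+\frac HN\le\frac{20H}{N}.
$$

Appendices D.1 and D.4 verify the hypothesis on tests for the two kinds of states named in the corollary. ∎
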